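# The Optimal Trade-off Between Label Queries and Error in Two-Community Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes a symmetric two-community stochastic block model (SBM) on $n$ nodes and may ask for the labels of $\alpha n$ nodes. Each choice may depend arbitrarily on the graph and on earlier answers. We determine the smallest achievable fraction of misclassified nodes, for every budget $\alpha$ and every signal-to-noise ratio, whether above, at or below the detection threshold. The average degree may diverge arbitrarily slowly or be linear in $n$. The answer is given by a one-dimensional diffusion whose mass is removed from the left. Uncertainty sampling, which repeatedly queries the least certain nodes, approaches the optimum as its batches become small, and so does a linear-time message passing algorithm. No learner with a bounded number of rounds attains it. The main step is a state evolution theorem for the exact posterior that holds under every adaptive query strategy.

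## I. Introduction

Community detection asks for the hidden group labels of the nodes of a network, and the SBM is its standard benchmark. With two symmetric communities and growing degrees, the unsupervised problem is governed by a single signal-to-noise ratio $\lambda$. For $\lambda\le1$ no estimator beats a random guess. For $\lambda>1$ the best estimator still mislabels a constant fraction of the nodes [2].

In applications, some labels can usually be bought. Gadde, En Gad, Avestimehr and Ortega [1] asked how far well-chosen labels can push community detection past its unsupervised limits. They studied exact recovery with $\lambda$ of order $\ln n$. There the graph already determines all but $o(n)$ labels, and queries serve to repair the remaining mistakes. For bounded $\lambda$ a query plays a second role: its answer spreads through the graph, changes the beliefs about other nodes, and so changes which node should be queried next. Zhang, Moore and Zdeborová [3] analyzed this spreading for randomly revealed labels and raised the active problem as an open direction.

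This paper answers the following question: *what is the least error that any adaptive strategy can reach with a given number of label queries, and which strategy reaches it?*

We show that the optimal error converges to an explicit function $\mathcal E_\lambda(\alpha)$. The lower bound places no restriction on computation or adaptivity. The matching strategy is uncertainty sampling [4]. Thus the principle behind the algorithm of [1], which queries the nodes with the weakest evidence, is optimal when the evidence is recomputed often. Looking ahead, or searching for influential nodes, gains nothing in the limit. It also follows that $o(n)$ adaptive queries cannot move the detection threshold or lower the limiting error.

The difficulty lies in the lower bound. Posteriors in this model are usually analyzed by deleting a node and using the independence of its edges from the rest. An adaptive learner may change all its queries when one node is deleted, so that independence is lost. We prove a weaker property that suffices: after a few extra random labels are revealed, the edges of a newly revealed node share little information with the entire posterior. From this we deduce that, under any strategy, the log-likelihood ratios of the unqueried nodes move like diffusions on a common clock. The learner controls only when each diffusion is stopped, and we solve the resulting stopping problem by a comparison principle.

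**Prior work.** The unsupervised limit was found by Deshpande, Abbe and Montanari [2]. Randomly revealed or noisy labels are studied in [3], [5], [6]. Query rules for block models are proposed in [7]–[9], with experiments and one-step justifications. The closest analysis at bounded $\lambda$ is by Cui, Saglietti and Zdeborová [10], who use the non-rigorous replica method to study large deviations over the revealed set. Rigorous query bounds concern exact recovery, in the SBM [1], in a geometric model [11], and with a different type of oracle [12]. To our knowledge, the optimal error of adaptive label queries at bounded $\lambda$ was not known for any $0<\alpha<1$.

Several of our tools are borrowed. Revealing random labels to remove correlations is due to [13], [14]. Gaussian behavior of random projections is classical [15], and local fields of spin glasses are described by Gaussian mixtures in [16]. Controlling adaptivity through mutual information is familiar from data analysis [17]. Our comparison principle is a weighted version of the one used for Brownian particles with selection [18]. Our algorithm uses a block version of the self-avoiding cavity iteration of [19].

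## II. Background and Main Result

**Definition 1 (Stochastic Block Model).** The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, each pair $\{i,j\}$ is an edge of $G=([n],E)$ independently with probability $\frac dn(1+\theta\sigma_i\sigma_j)$. The parameters are known and depend on $n$. We assume throughout that
$$d\to\infty,\qquad d\le n/2,\qquad \lambda_n:=\frac{d\theta^2}{1-d/n}\to\lambda\in(0,\infty).$$

**Definition 2 (Learner).** A learner sees $G$ and queries labels one at a time. Each choice is a function of $G$, the earlier answers and independent randomness. It outputs $\tau\in\{\pm1\}^n$, with error $\mathrm{err}(\tau)=\frac1n|\{i:\tau_i\ne\sigma_i\}|$. It uses $K$ *rounds* if its queries form $K$ batches, each chosen before any answer in that batch is seen.

We write w.h.p. for "with probability tending to one", $\rho(f)$ for $\int f\,d\rho$, and $\Phi$ for the standard normal distribution function.

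The answer is expressed through a scalar channel. Let $X_t=\sigma t+W_t$, where $\sigma$ is a uniform sign and $W$ is an independent Brownian motion. Given the path up to time $t$, the sign has mean $\tanh X_t$. Its conditional variance is $w(|X_t|)$, and the best guess is wrong with probability $\ell(|X_t|)$, where
$$w(x)=\operatorname{sech}^2x,\qquad \ell(x)=\tfrac12(1-\tanh x).$$
The process $|X_t|$ is Markov on $[0,\infty)$, with transition kernel
$$P_sf(x)=e^{-s/2}\,\mathbb E\Big[\frac{\cosh(x+W_s)}{\cosh x}\,f(|x+W_s|)\Big].\tag{1}$$
Let $\pi_t$ be the law of $|X_t|$, so that $\pi_t(\ell)=\Phi(-\sqrt t)$. Let $\gamma_*$ be the largest root of $\pi_t(w)=1-t/\lambda$. It is zero exactly when $\lambda\le1$.

**Definition 3 (Schedule).** A schedule on $[0,T]$, with $T\le\lambda$, is a family of measures $\rho_t$ that starts from a unit mass at $0$ and evolves by $P$, except at finitely many *cuts*. At a cut, which may occur at time $0$, part of the measure is removed, and $\rho_t$ denotes what remains. A cut is *greedy* if, for some $b$, the removed part lives on $[0,b]$ and the remainder on $[b,\infty)$. A schedule is greedy if all its cuts are.

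The measure $\rho_t$ will describe the confidence of the unqueried nodes, and cuts will represent queries. The time $t$ is the effective signal that a node receives from the rest of the graph.

**Definition 4 (Optimal Error Curve).** Let $\rho^\Delta$ be the schedule on $[0,\lambda]$ that, at each multiple $t$ of $\Delta$, makes the smallest greedy cut giving $\rho_t(w)\le1-t/\lambda$. Set
$$A(t)=\lim_{\Delta\to0}\big(1-\rho^\Delta_t(1)\big),\qquad R(t)=\lim_{\Delta\to0}\rho^\Delta_t(\ell),$$
and define $\mathcal E_\lambda$ by
$$\mathcal E_\lambda(A(t))=R(t),\qquad \gamma_*\le t\le\lambda .$$

Proposition 1 shows that the limits exist and that $\mathcal E_\lambda$ is continuous and strictly decreasing on $[0,1]$. Informally, $\rho^\Delta$ discretizes the free boundary problem
$$\partial_t\rho=\tfrac12\partial_x^2\rho-\partial_x(\rho\tanh x)\ \text{ for }x>b(t),\qquad \rho(t,b(t))=0,\qquad \rho_t(w)=1-t/\lambda,$$
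started from $\pi_{\gamma_*}$. We will not need this interpretation.

**Theorem 1 (Sufficient Condition).** *Let $0<\alpha<1$ and $\varepsilon>0$. There is a learner with at most $\alpha n$ queries such that $\mathrm{err}(\tau)\le\mathcal E_\lambda(\alpha)+\varepsilon$ w.h.p. It uses $O(1)$ rounds and $O(n+|E|)$ arithmetic operations, with constants depending on $\lambda,\alpha,\varepsilon$.*

**Theorem 2 (Necessary Condition).** *Let $0\le\alpha<1$ and $\varepsilon>0$. Every learner with at most $\alpha n+o(n)$ queries satisfies, w.h.p.,*
$$\min\{\mathrm{err}(\tau),\mathrm{err}(-\tau)\}\ge\mathcal E_\lambda(\alpha)-\varepsilon .$$

Hence the minimum expected error with $\alpha n$ queries converges to $\mathcal E_\lambda(\alpha)$ for $0<\alpha<1$. The next theorem says how much adaptivity this takes.

**Theorem 3 (Rounds).** *Let $0<\alpha<1$.*

*(a) Consider the learner that, $K$ times in succession, queries the $\lfloor\alpha n/K\rfloor$ nodes whose exact posterior is closest to uniform, and then outputs the most likely labels. Before the first batch and after each batch, it also queries $o(n)$ random nodes as in Section IV-A. For every $\varepsilon>0$ and all large $K$, its error is at most $\mathcal E_\lambda(\alpha)+\varepsilon$ w.h.p.*

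*(b) For every $K$ there is $c>0$ such that every learner with $K$ rounds and at most $\alpha n$ queries has error at least $\mathcal E_\lambda(\alpha)+c$ w.h.p.*

*Remark.* We have $\mathcal E_\lambda(0)=\Phi(-\sqrt{\gamma_*})$, the error of the scalar channel that governs the unsupervised problem [2]. It equals $1/2$ for $\lambda\le1$. Also, since $d$ may diverge arbitrarily slowly, a diagonal argument shows that at constant degree $d$ the optimal expected error is asymptotically within $o_d(1)$ of $\mathcal E_\lambda(\alpha)$.

Both directions of the proof use the form of the posterior. Put $J_{ii}=0$, and define $\tanh J_{ij}=\theta$ on edges and $\tanh J_{ij}=-\theta d/(n-d)$ on non-edges. Relative to a Bernoulli$(d/n)$ variable, the pair $\{i,j\}$ has likelihood ratio $1+\sigma_i\sigma_j\tanh J_{ij}$. Therefore
$$\Pr(\sigma=x\mid G)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big).\tag{2}$$

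Let $\eta=|\theta|+|\lambda_n-\lambda|+n^{-1/4}$, which tends to zero. Under the Bernoulli$(d/n)$ law, $\tanh J_{ij}$ has mean $0$, variance $\lambda_n/n$ and modulus at most $|\theta|$. So, given $\sigma$, the $J_{ij}$ with $i<j$ are independent and $O(\eta)$, with mean $(\lambda\sigma_i\sigma_j+O(\eta))/n$ and second moment $(\lambda+O(\eta))/n$. Write $J_i$ for the $i$th row. A Taylor expansion gives, uniformly over vectors $u$ with bounded entries,
$$\mathbb E\big[e^{\mathrm iJ_i\cdot u}\mid\sigma\big]=\exp\Big(\mathrm i\lambda\sigma_i\frac{\sigma\cdot u}n-\frac{\lambda|u|^2}{2n}\Big)+O(\eta).\tag{3}$$

## III. Sufficient Condition

We first show that greedy schedules are optimal among schedules. We then give an algorithm that realizes one on the graph.

### A. Comparison of schedules

The process $\tanh X_t$ is a martingale with quadratic variation $\int w(X_t)^2dt$. Hence
$$P_sw\le w,\qquad P_s\ell\le\ell,\qquad \tfrac{d}{dt}\pi_t(w)=-\pi_t(w^2).$$
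The density of $\pi_t$ is proportional to $e^{-x^2/2t}\cosh x$, which increases with $t$ in likelihood ratio order. So $\pi_t(w)$ is strictly convex in $t$, with slope $-1$ at zero. Define
$$V(t)=\min\{\pi_t(w),\,1-t/\lambda\},\qquad \psi(t)=\pi_t(w)-V(t).$$
The function $V$ is decreasing and $\kappa$-Lipschitz, where $\kappa=\max\{1,1/\lambda\}$. The function $\psi$ vanishes on $[0,\gamma_*]$ and increases strictly afterwards.

Every schedule satisfies $\rho_t\le\pi_t$. Define its *excess* by
$$e(t)=\rho_t(w)-V(t)=\psi(t)-(\pi_t-\rho_t)(w).$$
We will use three simple facts.

- **(P1)** The excess is nondecreasing between cuts. A cut of mass $\delta$ lowers it by at most $\delta$.
- **(P2)** If $\rho_t(w)=1-t/\lambda$, then $e(t)=0$.
- **(P3)** If $0\le\nu\le\pi_t$, then $\nu(1)^2\le C_0\,\nu(w)$, where $C_0=\sup_{t\le\lambda}\pi_t(\cosh^2)$. This is the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $\rho$ be a greedy schedule with excess $e\ge-\epsilon$ on $[0,T]$. Let $\rho'$ be any schedule with excess $e'\le\epsilon$ on $[0,T]$. Then, with $C=C_0+2$,*
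$$\rho'_T(1)\le\rho_T(1)+C\sqrt\epsilon,\qquad \rho'_T(\ell)\ge\rho_T(\ell)+\tfrac12\big(e'(T)-e(T)\big)-\epsilon .$$

*Proof.* We may assume $\epsilon>0$. Let $\mathcal C$ be the class of functions $wg$ with $g:[0,\infty)\to[0,1]$ nondecreasing. We claim that $P_s$ maps $\mathcal C$ into itself. By (1),
$$\frac{P_s(wg)(x)}{w(x)}=e^{-s/2}\,\mathbb E\Big[\frac{\cosh x}{\cosh(x+W_s)}\Big]\int g\,dq_x ,$$
where $q_x$ is the probability measure on $[0,\infty)$ with density proportional to $\operatorname{sech}(y)\,e^{-y^2/2s}\cosh(xy/s)$. These measures increase with $x$ in likelihood ratio order, so the integral is nondecreasing in $x$. Averaging over the sign of $W_s$ turns the expectation into
$$\mathbb E\,\frac{\cosh W_s}{\cosh^2W_s-\tanh^2x\,\sinh^2W_s},$$
which is also nondecreasing in $x$. Together with $P_sw\le w$, this proves the claim.

Let $D(t)=\sup_{f\in\mathcal C}(\rho'_t-\rho_t)(f)$. It starts at zero. By the claim it does not increase between cuts, and it does not increase at a cut of $\rho'$. When both schedules cut at once, treat the cut of $\rho'$ first. At a greedy cut of $\rho$, every upper half-line $H$ satisfies
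$$\rho_t(w1_H)=\min\{\rho_{t-}(w1_H),\ \rho_t(w)\}.$$
So $(\rho'_t-\rho_t)(w1_H)$ is at most the larger of $D(t-)$ and $e'(t)-e(t)\le2\epsilon$. Each $g$ is a mixture of indicators of upper half-lines and the zero function. Hence $D\le2\epsilon$ throughout.

The function $\min\{w,\sqrt\epsilon\}$ belongs to $\mathcal C$. Therefore
$$\rho'_T(1)\le\epsilon^{-1/2}\rho'_T(\min\{w,\sqrt\epsilon\})+\pi_T\{w<\sqrt\epsilon\}\le\rho_T(1)+2\sqrt\epsilon+C_0\sqrt\epsilon .$$
The second inequality of the lemma follows from $\ell=\frac12(w-wg)$ with $g=\tanh/(1+\tanh)$. ∎

**Proposition 1.** *(a) The limits $A$ and $R$ exist and are continuous. The function $A$ vanishes on $[0,\gamma_*]$ and then increases strictly to $A(\lambda)=1$. The function $R$ is nonincreasing, and strictly decreasing on $[\gamma_*,\lambda]$.*

*(b) A schedule with $e\le\epsilon$ on $[0,T]$ satisfies $A(T)\le1-\rho_T(1)+C\sqrt\epsilon$. If also $e(T)\ge-\epsilon$, then $\rho_T(\ell)\ge R(T)-2\epsilon$.*

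*(c) A greedy schedule with $|e|\le\epsilon$ on $[0,T]$ satisfies $|1-\rho_T(1)-A(T)|\le C\sqrt\epsilon$ and $|\rho_T(\ell)-R(T)|\le2\epsilon$.*

*Proof.* By (P1) and induction, the excess of $\rho^\Delta$ is zero at each multiple of $\Delta$. In between, it lies in $[0,\kappa\Delta]$. Applying Lemma 1 in both directions to two meshes shows that the limits exist. Comparing a given schedule with $\rho^\Delta$ and letting $\Delta\to0$ gives (b) and (c).

For the rest of (a), fix $s<t$, write $\rho=\rho^\Delta$, and put $\nu=\rho_sP_{t-s}-\rho_t$. Then $0\le\nu\le\pi_t$ and $\nu(1)\to A(t)-A(s)$. For $f\in\{w,\ell\}$ we have $f-P_{t-s}f\ge0$, so
$$\nu(f)\le\rho_s(f)-\rho_t(f)\le\pi_s(f)-\pi_t(f)+\nu(f).\tag{4}$$
Taking $f=w$ gives
$$\psi(t)-\psi(s)-o(1)\le\nu(w)\le\kappa(t-s)+o(1).$$
With $w\le1$ and (P3), this yields
$$\psi(t)-\psi(s)\le A(t)-A(s)\le\sqrt{C_0\kappa(t-s)} .$$
Nothing is cut up to time $\gamma_*$. Also $A(\lambda)=1$, by (P3) and $V(\lambda)=0$. The claims about $R$ follow from (4) with $f=\ell$, since $w/4\le\ell\le1/2$. ∎

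### B. One batch per iteration

Fix $K\ge2$ and let $\delta=\alpha/K$. Define a greedy schedule by cutting mass $\delta$ at each of the times $\gamma_1,\dots,\gamma_K$, where
$$\gamma_1=0,\qquad \gamma_{k+1}=\lambda\big(1-\rho_{\gamma_k}(w)\big).\tag{5}$$
These times increase strictly, and $\gamma_2=\lambda\delta$. For $k\ge2$ the measure being cut has a positive density, so the cut removes an interval $[0,b_k]$. By induction, the $\gamma_k$, the $b_k$ and $\rho_{\gamma_K}(\ell)$ depend continuously on $\lambda$.

**Proposition 2.** *For this schedule, $\rho_{\gamma_K}(\ell)\to\mathcal E_\lambda(\alpha)$ as $K\to\infty$.*

*Proof.* On $[\gamma_k,\gamma_{k+1})$ we have $\rho_t(w)\le1-\gamma_{k+1}/\lambda\le 1-t/\lambda$, so $e\le0$. Put $u_k=-e(\gamma_k)$. Then $u_k\le(\gamma_{k+1}-\gamma_k)/\lambda$, which gives $\sum_ku_k\le1$. By (P1), $u_1\le\delta$ and $u_{k+1}\le u_k+\delta$. Hence, for each $k$,
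$$1\ge\sum_{j\ge0}(u_k-j\delta)_+\ge\frac{u_k^2}{2\delta}.$$
Using (P1) again, $|e|\le\sqrt{2\delta}$ on $[0,\gamma_K]$. The total removed mass is $\alpha$, so Proposition 1(c) gives the result. ∎

### C. The algorithm

Split the nodes into $B\ge2K$ fixed blocks of nearly equal size, and let $c(i)$ be the block of $i$. For a set $F$ of at most $K$ blocks, let $\Gamma(F)$ be the union of the first $B-K$ blocks outside $F$. A message with index $F$ is computed without looking at the blocks in $F$, which keeps the evidence of a node from returning to it. Take $\gamma_k$ and $b_k$ from (5), with $\lambda$ replaced by $\lambda_B=\lambda(1-K/B)$.

> **Algorithm 1: Message passing with uncertainty sampling**
>
> 1. Draw independent coins $\chi_i\sim\mathrm{Bernoulli}(\delta)$. Set all $y^0_{i,F}=0$.
> 2. For $k=1,\dots,K$, do the following for all $F$ with $|F|\le K-k$ and all $i$ with $c(i)\notin F$.
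>    - With $F'=F\cup\{c(i)\}$, compute $x^k_{i,F}=\sum_{j\in\Gamma(F')}J_{ij}\,y^{k-1}_{j,F'}$.
>    - If $\chi_i=1$, or if $|x^l_{i,F}|\le b_l$ for some $2\le l\le k$, set $y^k_{i,F}=\sigma_i$, querying $i$ if necessary. Otherwise set $y^k_{i,F}=\tanh x^k_{i,F}$.
> 3. Output $\tau_i=\operatorname{sign}y^K_{i,\emptyset}$.

*Proof of Theorem 1.* The algorithm uses $K$ rounds. Off its diagonal, $J$ is a constant plus a multiple of the adjacency matrix. So for fixed $K$ and $B$ the cost is $O(n+|E|)$.

*Limit of the messages.* In the scalar channel, stop at step $1$ if an independent Bernoulli$(\delta)$ coin equals $1$. Otherwise stop at the first $l\ge2$ with $|X_{\gamma_l}|\le b_l$. Let $Y_0=0$. Let $Y_k=\sigma$ if we have stopped by step $k$, and $Y_k=\tanh X_{\gamma_k}$ if not. Then $Y_k$ is the conditional mean of $\sigma$ given everything seen by step $k$. By (5),
$$\lambda_B\,\mathbb E[\sigma Y_{k-1}]=\gamma_k,\qquad \lambda_B\,\mathbb E[Y_{k-1}Y_{l-1}]=\gamma_{\min(k,l)}.\tag{6}$$

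We claim that in each block $c$, the empirical law of $(\sigma_i,\chi_i,(x^l_{i,F})_{l\le k,\,F})$ converges in probability to a deterministic law with two properties:

- Given the label, the $x^l_F$ are jointly Gaussian and independent of the coin.
- For each $F$, the label and $(x^l_F)_l$ are distributed as $\sigma$ and $(X_{\gamma_l})_l$.

This is clear for $k=1$. For the induction step, condition on the labels, the coins and the edges not touching $c$. For $i\in c$, the $x^l_{i,F}$ are linear forms in the row $J_i$ restricted to the complement of $c$. These restricted rows are independent, and the coefficients are fixed and bounded by $1$. The normalized inner products of the coefficient vectors, with each other and with $\sigma$, converge by the induction hypothesis, because the threshold rule is almost surely continuous under the limit law. Now (3), (6) and the law of large numbers prove the claim.

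In particular, the error converges in probability to $\rho_{\gamma_K}(\ell)$, computed with $\lambda_B$.

*Number of queries.* The messages with $F=\emptyset$ cause a fraction $\alpha+o(1)$ of the nodes to be queried. We show that the others add little when $B$ is large. Work under the limit laws, with implied constants independent of $B$. Let $\epsilon_k$ be the largest value of $\mathbb E(y^k_F-y^k_{\tilde F})^2$ over all blocks and all admissible $F,\tilde F$. Two sets $\Gamma(\cdot)$ differ in at most $2K$ blocks, so (3) gives
$$\mathbb E(x^k_F-x^k_{\tilde F})^2=O(\epsilon_{k-1}+1/B).$$
Suppose these second moments are $O(s^3)$ at all steps up to $k$, where $s\le1$. The $x^l_F$ with $l\ge2$ have bounded densities. So, outside an event of probability $O(s)$, the two sequences differ by at most $s$ and no $|x^l_F|$ is within $s$ of $b_l$. This gives $\epsilon_k=O(s)$.

By induction, all the differences $x^k_F-x^k_\emptyset$ have second moment $O(B^{-a})$, where $a=3^{-K}$. They are Gaussian given the label, and there are $O(B^K)$ of them. So all are at most $B^{-a/4}$ in modulus, with probability tending to one as $B\to\infty$. The queried fraction is therefore $\alpha+o_B(1)$.

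Finally, run the algorithm with a slightly smaller $\alpha'<\alpha$. Choose $K$ large and then $B$ large, and abort in the unlikely event that the budget is exceeded. Proposition 2 and the continuity of $\mathcal E_\lambda$ complete the proof. ∎

## IV. Necessary Condition

We now show that every learner produces a schedule in the limit.

### A. State evolution under arbitrary adaptivity

Divide the queries of a learner into a fixed number $K$ of consecutive *stages*. The end of a stage must be determined by past observations, and a stage may be empty. Put
$$L=\Big\lceil n\big/\sqrt{\ln(1/\eta)}\Big\rceil=o(n).$$
After each stage, draw $N$ uniformly from $\{L,\dots,2L-1\}$ and reveal the labels of $N$ independent uniform nodes.

Let $\mathcal F_k$ contain everything seen up to and including the $k$th draw, together with the learner's randomness. Let $S_k$ be the set of nodes revealed by then. Each node was chosen using only past observations and independent randomness. Hence the posterior given $\mathcal F_k$ is (2) conditioned on $x_i=\sigma_i$ for $i\in S_k$.

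For $i\notin S_k$, write $\mathbb E[\sigma_i\mid\mathcal F_k]=\tanh h_{i,k}$, and set
$$\hat\rho_k=\frac1n\sum_{i\notin S_k}\delta_{|h_{i,k}|},\qquad \hat\gamma_k=\lambda\big(1-\hat\rho_k(w)\big).$$
Call stage $k\ge2$ a *batch* if the set it queries is $\mathcal F_{k-1}$-measurable. In that case, let $\hat\rho'_{k-1}$ be the part of $\hat\rho_{k-1}$ carried by the nodes outside this set.

**Theorem 4.** *For every sequence of learners, these random variables are tight. Every joint subsequential limit in law satisfies almost surely, with $\gamma_0=0$ and $\rho_0=\delta_0$,*
$$\gamma_{k-1}\le\gamma_k,\qquad \rho_k\le\rho_{k-1}P_{\gamma_k-\gamma_{k-1}},\qquad \rho_k(w)=1-\gamma_k/\lambda .$$
*If stage $k$ is a batch, then $\rho_k=\rho'_{k-1}P_{\gamma_k-\gamma_{k-1}}$.*

The limit may be random, since the learner may be. The proof tracks the *local fields*
$$U_i=\sum_jJ_{ij}\sigma_j ,$$
which satisfy $\mathbb EU_i^2=O(1)$.

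### B. Local fields are conditionally Gaussian

Fix $k\ge1$ and drop it from the notation. Write $\langle\cdot\rangle$, $\langle\cdot\rangle_i$ and $\langle\cdot\rangle_{ij}$ for conditional expectation given $\mathcal F$, given $(\mathcal F,\sigma_i)$ and given $(\mathcal F,\sigma_i,\sigma_j)$, respectively. Put
$$M_i=\langle U_i\rangle_i,\qquad v=\frac\lambda n\sum_l\big(1-\langle\sigma_l\rangle^2\big)=\lambda-\hat\gamma .$$
In this subsection, unless they are summed over, $i,j,l$ are fresh independent uniform nodes. The first lemma is the pinning argument of [13], [14].

**Lemma 2.** *We have $\mathbb E(\langle U_i\rangle_{ij}-M_i)^2=O(1/L)$ and $\mathbb E(\langle\sigma_l\rangle_{ij}-\langle\sigma_l\rangle)^2\le2/L$. The covariance matrix $\mathbf C$ of $\sigma$, under either $\langle\cdot\rangle$ or $\langle\cdot\rangle_{ij}$, satisfies $\mathbb E\|\mathbf C\|_F^2\le n^2/L$.*

*Proof.* Extend the random draw to an infinite sequence of uniform nodes. For a square-integrable function $Y$ of $(G,\sigma)$, the conditional means after $0,1,2,\dots$ of these labels form a martingale. Its expected squared increments sum to at most $\mathbb EY^2$. Since $N$ is uniform on $L$ values, for each fixed $r\ge1$ the increment at step $N+r$ has mean square at most $\mathbb EY^2/L$.

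For the first bound, take $Y=U_i$ and include $\sigma_i$ in the conditioning from the start. For the second, take $Y=\sigma_l$ and $r=1,2$. For the third, note that $\mathrm{Cov}(\sigma_l,\sigma_{l'})^2$ is at most the mean square change in the conditional mean of $\sigma_l$ caused by revealing $\sigma_{l'}$. Then take $r=1$ or $r=3$. ∎

The next lemma is the main step.

**Lemma 3.** *For all fixed $z_1,z_2\in\mathbb R$, in probability,*
$$\big\langle e^{\mathrm iz_1(U_i-M_i)+\mathrm iz_2(U_j-M_j)}\big\rangle_{ij}-e^{-v(z_1^2+z_2^2)/2}\to0 .$$

*Proof.* Let $S^-$ be the set revealed before the current draw. Let $D$ consist of the drawn nodes together with $i$ and $j$. The measure $\mu$ underlying $\langle\cdot\rangle_{ij}$ is (2) conditioned on the labels in $S^-\cup D$. Let $m$ and $\mathbf C$ be its mean and covariance, and put $v_\mu=\lambda(1-|m|^2/n)$. For distinct $a,b\in D$, define
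$$\Theta_{ab}=\int e^{\mathrm i(z_1J_a+z_2J_b)\cdot(x-m)}\,\mu(dx)-e^{-v_\mu(z_1^2+z_2^2)/2}.$$
Since $x-m$ vanishes on $D$, only the entries of the two rows outside $D$ appear. By Lemma 2, it suffices to show that $\Theta_{ij}\to0$ in probability.

Fix $\zeta>0$. Call a pair $(a,b)$ *bad* if $|\Theta_{ab}|>\zeta$ and $\|\mathbf C\|_F\le\eta n$. By Lemma 2, the norm condition fails with probability at most $1/(L\eta^2)\to0$. Given $(G,\sigma,S^-,D)$ and $i\ne j$, the pair $(i,j)$ is uniform among the pairs of distinct elements of $D$. So we must show that a uniform pair from $D$ is unlikely to be bad.

Order $D$ uniformly at random, and group its first $2Q$ elements into $Q=\lfloor L/4\rfloor$ pairs. W.h.p. this is possible and leaves at least $L/10$ nodes of each label in the rest of $D$. Condition on $\sigma$ and on an ordered $D$ with this property. The graph still has its law given $\sigma$. Let $J^{(r)}$ denote the two rows of the $r$th pair, restricted to the complement of $D$. The $J^{(r)}$ are independent. All bounds below are uniform in the conditioning.

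*Step 1: rows independent of $\mu$ are rarely bad.* Fix $\mu$ with $\|\mathbf C\|_F\le\eta n$, and let $x,x'$ be independent samples from it. The three quantities
$$\frac{\sigma\cdot(x-m)}n,\qquad \frac{|x-m|^2}n-\frac{v_\mu}\lambda=-\frac{2m\cdot(x-m)}n,\qquad \frac{(x-m)\cdot(x'-m)}n$$
all have mean square $O(\eta)$. Now draw $J^{(r)}$ afresh and expand $\mathbb E|\Theta|^2$. Apply (3) to each of the two rows, with $u$ a multiple of $x-m$ or of $x-x'$. The main terms cancel, leaving $\mathbb E|\Theta|^2=O(\sqrt\eta)$. So if $J^{(r)}$ were independent of $\mu$, the pair would be bad with probability $O(\sqrt\eta)$.

*Step 2: the rows share little information with $\mu$.* Let $\Sigma$ consist of the graph induced outside $D$ and, for each node outside $D$, its number of neighbors in $D$ of each label. By (2), $\mu$ is a function of $(\Sigma,S^-)$. However the learner works, the entropy of $S^-$ is at most $n\ln2$.

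Each of the at most $2n$ counts in $\Sigma$ is a binomial variable with at most $2L+2$ trials. Different counts use disjoint sets of pairs. Conditioning on $J^{(1)},\dots,J^{(Q)}$ leaves at least $L/10$ trials of each count undetermined. We use the standard estimate
$$H(\mathrm{Bin}(s,p))=\tfrac12\ln\big(1+sp(1-p)\big)+O(1),$$
which is uniform in $s$ and $p$. (The upper bound is the maximum entropy bound. The lower bound holds because every atom has probability $O((1+sp(1-p))^{-1/2})$.) It shows that the conditioning lowers the entropy of each count by $O(1)$. The graph outside $D$ is independent of the rows and the counts. Since the $J^{(r)}$ are independent,
$$\sum_{r=1}^QI\big(J^{(r)};\Sigma,S^-\big)\le I\big(J^{(1)},\dots,J^{(Q)};\Sigma,S^-\big)=O(n).$$

*Step 3: change of measure.* Suppose an event has probability $p$ under a joint law and $p_0$ under the product of its marginals. Data processing gives $p\ln(1/p_0)\le I+\ln2$, where $I$ is the mutual information. Combining this with Steps 1 and 2,
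$$\frac1Q\sum_{r=1}^Q\Pr(\text{pair } r\text{ is bad})\le\frac{O(n/L)}{\frac12\ln(1/\eta)-O(1)}.$$
The right side tends to zero, because $n/L\le\sqrt{\ln(1/\eta)}$. ∎

Fix $z$ and put $\xi_i=e^{\mathrm iz(U_i-M_i)}-e^{-vz^2/2}$. Lemma 3 at $(z,-z)$, $(z,0)$ and $(0,-z)$ gives $\langle\xi_i\bar\xi_j\rangle_{ij}\to0$ in probability. Consequently, if the $f_i$ are uniformly bounded and each $f_i$ is determined by $(\mathcal F,\sigma_i)$, then
$$\mathbb E\Big|\frac1n\sum_if_i\xi_i\Big|^2=\mathbb E\big[f_i\bar f_j\langle\xi_i\bar\xi_j\rangle_{ij}\big]\to0 .\tag{7}$$

**Lemma 4.** *On the event $i\notin S$, the variable $h_i$ is tight, and $h_i-(M_i-\sigma_iv)\to0$ in probability.*

*Proof.* We may pass to a subsequence on which $\Pr(i\notin S)$ is bounded below, and condition on this event. By (2), $\tanh h_i=\langle\tanh U_i\rangle$. Markov's inequality then gives
$$1-|\tanh h_i|\ge\tfrac12\Big(1-\tanh\sqrt{2\langle U_i^2\rangle}\Big),$$
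so $h_i$ is tight.

Let $q^\pm$ be the law of $U_i$ given $\mathcal F$ and $\sigma_i=\pm1$, and let $M^\pm$ be its mean. Since $h_i$ is tight, the conditional probabilities of both signs are bounded away from zero in probability. Hence the second moments of both $q^\pm$ are tight. For the same reason, Lemma 3 with $z_2=0$, averaged over $\sigma_j$, shows for both signs that the Lévy distance between $q^\pm$ and $\mathcal N(M^\pm,v)$ tends to zero in probability.

Flipping the $i$th coordinate in (2) gives the exact identity
$$e^{2h_i}q^+(du)=e^{2u}q^-(du).$$
Tested against compactly supported continuous functions, it passes to any joint limit in law of $(h_i,v,M^\pm,q^\pm)$. In the limit,
$$e^{2h}\,\mathcal N(M^+,v)=e^{2M^-+2v}\,\mathcal N(M^-+2v,v).$$
Comparing masses and means gives $M^\pm=h\pm v$. ∎

### C. Proof of Theorem 4

Restore the index $k$. Put $M_{i,0}=\lambda\sigma_i$, $v_0=\lambda$ and $S_0=\emptyset$, and let $\mathcal F_0$ be trivial. Then (7) also holds for $k=0$. This follows from (3), because given $\sigma$ two rows share only one entry, which is $o(1)$.

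Let $I_{i,k}$ indicate that $i\notin S_k$. If stage $k+1$ is a batch, let $I'_{i,k}$ indicate that $i$ lies neither in $S_k$ nor in that batch. Otherwise put $I'_{i,k}=I_{i,k}$. Let $\Pi_n$ be the empirical law, over $i$, of
$$\big(\sigma_i,\ U_i,\ (M_{i,k},I_{i,k},I'_{i,k})_{0\le k\le K}\big).$$
Second moments are bounded, so $(\Pi_n,v_1,\dots,v_K)$ is tight. Take a subsequential limit in law, and fix a typical realization $(\Pi,v_1,\dots,v_K)$. Regard the coordinates as random variables under $\Pi$, and write $\mathbb E_\Pi$ for expectation. Let $\mathcal G_k$ be generated by $\sigma$ and $(M_l,I_l,I'_l)_{l\le k}$. Put
$$\gamma_k=\lambda-v_k,\qquad Z_k=M_k-\sigma v_k .$$

Apply (7) to a countable determining family of bounded continuous test functions and to rational $z$. It shows that, under $\Pi$, the variable $U-M_k$ is $\mathcal N(0,v_k)$ and independent of $\mathcal G_k$. For bounded $\mathcal G_{k-1}$-measurable $f$, we can therefore compute $\mathbb E_\Pi[fe^{\mathrm iz(U-M_{k-1})}]$ in two ways:
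$$\mathbb E_\Pi[f]\,e^{-v_{k-1}z^2/2}=\mathbb E_\Pi\big[fe^{\mathrm iz(M_k-M_{k-1})}\big]\,e^{-v_kz^2/2}.$$
Thus $s:=\gamma_k-\gamma_{k-1}$ is nonnegative, and $M_k-M_{k-1}$ is $\mathcal N(0,s)$ and independent of $\mathcal G_{k-1}$. Equivalently, $Z_0=0$ and
$$Z_k-Z_{k-1}\sim\mathcal N(\sigma s,s)\quad\text{given }\mathcal G_{k-1}.\tag{8}$$

By Lemma 4, $\rho_k$ is the law of $|Z_k|$ restricted to $\{I_k=1\}$. Let $\rho'_k$ be its law restricted to $\{I'_k=1\}$. Before a batch, this is the limit of $\hat\rho'_k$.

For $k\ge1$ and bounded Lipschitz $f$, consider the average
$$\frac1n\sum_{i:\,I'_{i,k}=1}f(h_{i,k})\,(\sigma_i-\tanh h_{i,k}).$$
Given $\mathcal F_k$, it has mean zero and variance $O(\|\mathbf C\|_F/n)$. By Lemmas 2 and 4, it follows that on $\{I'_k=1\}$ the conditional mean of $\sigma$ given $Z_k$ is $\tanh Z_k$. The same holds for $k=0$, since $\sigma$ is uniform under $\Pi$.

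Together with (8), this shows that the law of $|Z_k|$ restricted to $\{I'_{k-1}=1\}$ is $\rho'_{k-1}P_s$. Since $I_k\le I'_{k-1}\le I_{k-1}$,
$$\rho_k\le\rho'_{k-1}P_s\le\rho_{k-1}P_s .$$
For a batch, $I_{i,k}$ and $I'_{i,k-1}$ differ on only $o(n)$ nodes, so the first inequality is an equality. The identity $\rho_k(w)=1-\gamma_k/\lambda$ is the limit of the definition of $\hat\gamma_k$. ∎

### D. Proof of Theorem 2

Divide the queries into $K$ stages of at most $\lceil n/K\rceil$ queries each. The learner ignores the extra random labels. Its output $\tau$ is $\mathcal F_K$-measurable. With $m=\mathbb E[\sigma\mid\mathcal F_K]$, Lemma 2 gives $\tau\cdot(\sigma-m)/n\to0$ in probability. Also $|\tau\cdot m|/n\le1-2\hat\rho_K(\ell)$. Hence, in probability,
$$\min\{\mathrm{err}(\tau),\mathrm{err}(-\tau)\}\ge\hat\rho_K(\ell)-o(1).\tag{9}$$
The same argument shows that $\tau=\operatorname{sign}m$ has error $\hat\rho_K(\ell)+o(1)$.

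By Theorem 4, any subsequential limit defines a schedule on $[0,T]$ with $T=\gamma_K$. At time $\gamma_k$ it cuts mass at most $1/K$, leaving $\rho_k$. The total removed mass is at most $\alpha$. By (P2), the excess is zero after each cut. By (P1), it lies in $[0,1/K]$ throughout.

Proposition 1(b) now gives $A(T)\le\alpha+C/\sqrt K$. For large $K$, it also gives
$$\rho_K(\ell)\ge R(T)-2/K\ge\mathcal E_\lambda\big(\alpha+C/\sqrt K\big)-2/K .$$
This holds almost surely for every subsequential limit. Since $\mathcal E_\lambda$ is continuous, taking $K$ large in (9) proves the theorem. ∎

## V. The Value of Adaptivity

### A. Proof of Theorem 3

Given a learner with $K$ rounds, add an empty first stage, so that all later stages are batches. By Theorem 4, the cut for stage $k$ can now be placed at time $\gamma_{k-1}$. The measure then evolves freely until time $\gamma_k$, when its excess is zero by (P2). By (P1), the resulting schedule satisfies
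$$e\le0\ \text{ on }[0,T],\qquad e(T)=0,$$
and its excess is zero just before each cut.

*(a)* For uncertainty sampling, each cut is greedy and has mass $\alpha/K$. So $|e|\le\alpha/K$, and the claim follows from Proposition 1(c) and the sentence after (9).

*(b)* Enlarge the last batch so that the total removed mass is $\alpha$. Some cut, at a time $s$, removes a measure $\nu$ of mass at least $\alpha/K$. By (P3),
$$\nu(w)\ge c_1:=\frac{(\alpha/K)^2}{C_0},\qquad V(T)=\rho_T(w)\ge c_2:=\frac{(1-\alpha)^2}{C_0}.$$
Put $u=c_1/(2\kappa)$, and choose $r$ with $w(r)\le c_2/2$. For $s\le t\le s+u$ we have
$$\rho_t(w)\le V(s)-\nu(w)\le V(t)-\nu(w)/2.$$
In particular, $s+u<T$.

We construct a cheaper schedule by postponing part of this cut. At time $s$, keep $\nu/2$. At time $s+u$, remove the portion of this extra mass that lies in $[0,r]$, and leave the rest uncut from then on. The surviving extra mass $\beta$ satisfies
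$$\beta\ge\beta_0:=\frac{\alpha}{4K}\Pr(W_u>r),$$
because the drift $\sigma$ points away from the origin with probability at least $1/2$. Finally, multiply the whole schedule by $1-\beta/2$, which is a cut at time zero.

The new excess is nonpositive before time $s+u$, by the choice of $u$. Afterwards, the integral of $w$ is at most
$$(1-\beta/2)\big(V(t)+\beta c_2/2\big)\le V(t).$$
The final mass is $(1-\beta/2)(1-\alpha+\beta)\ge1-\alpha+\beta_0/2$. Proposition 1(b), applied to the new schedule, gives $A(T)\le\alpha-\beta_0/2$. Applied to the original schedule, it gives
$$\rho_T(\ell)\ge R(T)\ge\mathcal E_\lambda(\alpha-\beta_0/2)>\mathcal E_\lambda(\alpha).$$
Since $\beta_0$ depends only on $\lambda,\alpha,K$, the claim follows from (9). ∎

### B. Comparison with random labels

Theorem 4, applied to a single random batch, shows that $\alpha n$ random labels give error $(1-\alpha)\Phi(-\sqrt t)$, where $\psi(t)=\alpha\,\pi_t(w)$. The optimal curve can be compared with this in closed form in two regimes.

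**Corollary 1.** *(a) Fix $\lambda$ and let $\alpha\to0$. Then*
$$\mathcal E_\lambda(\alpha)=\Phi(-\sqrt T)-\alpha/2+o(\alpha),\qquad\text{where }\psi(T)=\alpha+o(\alpha).$$
*In particular,*
$$\tfrac12-\mathcal E_\lambda(\alpha)\sim\sqrt{\frac{\lambda\alpha}{2\pi(1-\lambda)}}\quad(\lambda<1),\qquad \tfrac12-\mathcal E_1(\alpha)\sim\frac{\alpha^{1/4}}{\sqrt{2\pi}} .$$

*(b) Fix $0<c<1$ and let $\lambda\to\infty$. Then*
$$\mathcal E_\lambda\big(e^{-c\lambda/2}\big)=\exp\big(-(2-\sqrt c)^2\lambda/2+o(\lambda)\big).$$

*Proof.* Let $A(T)=\alpha$, and let $\bar\nu$ be a weak limit point of $\pi_T-\rho_T^\Delta$. Then $\bar\nu\le\pi_T$, and
$$\bar\nu(1)=\alpha,\qquad\bar\nu(w)=\psi(T),\qquad\mathcal E_\lambda(\alpha)=(\pi_T-\bar\nu)(\ell).$$
Consider also the schedule that makes a single greedy cut $\nu$ of mass $\alpha$ at time $\gamma_*$. Run it until its excess returns to zero, at time $T'$. Then $\psi(T')=\nu(P_{T'-\gamma_*}w)$. Proposition 1(b) gives $T'\le T$ and
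$$\mathcal E_\lambda(\alpha)\le R(T')\le(\pi_{\gamma_*}-\nu)(\ell).$$

(a) As $\alpha\to0$, we have $T\to\gamma_*$ and $\nu/\alpha\to\delta_0$. So $\alpha\ge\psi(T)\ge\psi(T')=\alpha-o(\alpha)$. It follows that $\bar\nu/\alpha\to\delta_0$, and hence $\bar\nu(\ell)=\alpha/2+o(\alpha)$. The two special cases follow from the expansion $\pi_t(w)=1-t+t^2+O(t^3)$.

(b) As $\lambda\to\infty$, both $\gamma_*$ and $T$ are $(1+o(1))\lambda$. Since $\ell$ is decreasing, $\mathcal E_\lambda(\alpha)$ lies between the errors left by a greedy cut of mass $\alpha$ from $\pi_T$ and from $\pi_{\gamma_*}$. For $t\sim\lambda$, such a cut from $\pi_t$ has threshold $b\sim(1-\sqrt c)\lambda$ and leaves error $\Pr(t+W_t<-b)$. The Gaussian tail estimate gives the result. ∎

So at or below the detection threshold, a small budget of chosen labels has the same leading-order value as random labels. At strong signal, random labels leave the error at $e^{-\lambda/2+o(\lambda)}$, while an exponentially small fraction of chosen labels multiplies the exponent by a factor that can approach four.

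## VI. Conclusion

We determined the optimal error of active community detection in the symmetric two-community SBM with diverging degree, for every signal-to-noise ratio and every linear query budget. Uncertainty sampling approaches this optimum and can be implemented in linear time, while any fixed number of rounds falls short of it.

Two cases remain open. At a fixed small degree, the geometry of individual neighborhoods matters and the Gaussian description is no longer exact. With many communities, the posterior can undergo first-order transitions and confidence is no longer one-dimensional, so the comparison principle used here does not apply.

## References

[1] A. Gadde, E. En Gad, S. Avestimehr and A. Ortega, "Active learning for community detection in stochastic block models," *ISIT*, 2016. arXiv:1605.02372.

[2] Y. Deshpande, E. Abbe and A. Montanari, "Asymptotic mutual information for the balanced binary stochastic block model," *Information and Inference*, 2017.

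[3] P. Zhang, C. Moore and L. Zdeborová, "Phase transitions in semisupervised clustering of sparse networks," *Phys. Rev. E*, 2014.

[4] D. Lewis and W. Gale, "A sequential algorithm for training text classifiers," *SIGIR*, 1994.

[5] V. Kanade, E. Mossel and T. Schramm, "Global and local information in clustering labeled block models," *IEEE Trans. Inf. Theory*, 2016.

[6] E. Mossel and J. Xu, "Local algorithms for block models with side information," *ITCS*, 2016.

[7] C. Moore, X. Yan, Y. Zhu, J.-B. Rouquier and T. Lane, "Active learning for node classification in assortative and disassortative networks," *KDD*, 2011.

[8] D. Kushnir and B. Mirabelli, "Active community detection with maximal expected model change," *AISTATS*, 2020.

[9] D. Fuchsgruber et al., "Uncertainty for active learning on graphs," arXiv:2405.01462.

[10] H. Cui, L. Saglietti and L. Zdeborová, "Large deviations of semi-supervised learning in the stochastic block model," arXiv:2108.00847.

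[11] E. Chien, A. M. Tulino and J. Llorca, "Active learning in the geometric block model," arXiv:1912.06570.

[12] S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi, "Query-limited community recovery in stochastic block models," arXiv:2606.02055.

[13] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[15] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[16] S. Chatterjee, "Spin glasses and Stein's method," *Probab. Theory Related Fields*, 2010.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[18] A. De Masi, P. A. Ferrari, E. Presutti and N. Soprano-Loto, "Hydrodynamics of the N-BBM process," in *Stochastic Dynamics Out of Equilibrium*, Springer, 2019.

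[19] W.-K. Chen and S. Tang, "On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization," *Comm. Math. Phys.*, 2021.
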